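# On the Risk and the Optimal Weights of Model Averaging Estimators with Exponentially Many Candidate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ando and Komaki (2023) found the limiting risk of an average of finitely many min-norm least-squares estimators, each fitted on its own features and samples, for isotropic data. We prove a finite-sample formula for every covariance matrix, every dimension and exponentially many candidate models. For $m$ candidates at distance at least $D$ from the interpolation threshold, the normalized error is of order $\sqrt{\log m/D}$, uniformly over the weights. This order is sharp, so $\log m=o(D)$ is the exact range in which the formula holds in general. We also show that leave-one-out residuals estimate the whole risk matrix. When $D$ is proportional to the sample size and $m$ is superpolynomial, the resulting weights approach the best convex weights at the minimax rate.

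## 1 Introduction

A least-squares fit whose dimension is comparable to the sample size does not converge to its population counterpart, and its risk peaks at the interpolation threshold (Hastie et al., 2022). Averaging several fits can reduce the risk, but choosing the weights requires knowing how their errors are correlated. Ando and Komaki (2023) computed these correlations for a fixed number of models and identity covariance. They left open the case of general covariance and the accurate estimation of the quantities that determine the weights. We address both questions and determine how many models can be handled at once.

Let $(x_k,y_k)$, $k=1,\dots,n$, be independent copies of a centered, square-integrable pair $(x,y)\in\mathbb R^p\times\mathbb R$. Write
$$y=x^\top\beta+\epsilon,\qquad \mathbb E[x\epsilon]=0,\qquad \Sigma=\mathbb E[xx^\top],\qquad \sigma^2=\mathbb E[\epsilon^2].$$
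Thus $\beta$ gives the best linear predictor, and the regression function need not be linear.

Candidate $i\in\{1,\dots,m\}$ consists of a feature set $S_i$, a sample set $T_i$ and a penalty $\lambda_i\ge0$, all deterministic. Its estimator $\hat\beta_i$ is the minimum-norm minimizer of
$$\sum_{k\in T_i}(y_k-x_k^\top b)^2+\lambda_i\|b\|^2$$
over vectors $b$ supported on $S_i$. The choice $\lambda_i=0$ gives the estimators of Ando and Komaki. For weights with $\sum_iw_i=1$, the estimator $\hat\beta_w=\sum_iw_i\hat\beta_i$ has prediction error
$$L(w)=\mathbb E\big[(y_0-x_0^\top\hat\beta_w)^2\mid\text{data}\big]=\sum_{i,j}w_iw_jL_{ij},\qquad L_{ij}=\sigma^2+(\hat\beta_i-\beta)^\top\Sigma(\hat\beta_j-\beta),$$
at a new observation $(x_0,y_0)$. The out-of-sample risk given the design $X$ is $R_X(\hat\beta_w)=\mathbb E[L(w)\mid X]-\sigma^2$.

### 1.1 Contribution

**A risk formula for exponentially many models.** Theorem 2.1 approximates all the $L_{ij}$ simultaneously by an explicit matrix $H$, with Gaussian tails for the error. The constants do not depend on $p$, $\Sigma$, $\beta$, the subsets or the penalties. Candidates may come within polylogarithmic distance of the interpolation threshold. A finite-moment version recovers the main theorem of Ando and Komaki with $8+\omega$ moments in place of $12+\omega$. It also gives almost sure convergence under misspecification, where their result concerns the mean.

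**Weights computed from the data.** Theorem 2.3 shows that the jackknife estimates $H$ with comparable accuracy. This gives oracle inequalities without sample splitting and without estimating $\Sigma$ or any signal-to-noise ratio.

**Matching lower bounds.** Theorem 2.5 shows that the error of the risk formula is sharp. For $D\asymp n$ and superpolynomial $m$, it also shows that no rule for choosing convex weights has a better rate.

### 1.2 High-dimensional framework

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm Tr}$ for the operator, Frobenius and trace norms.

**Assumption 1 (Concentration of quadratic forms).** We have $x=A^\top z$ and $y=\theta^\top z$, where $A$ and $\theta$ are deterministic, $\mathbb Ez=0$ and $\mathbb Ezz^\top=I$. One of the following holds for all square matrices $M$.

- **(E)** $\Pr\big(|z^\top Mz-\operatorname{Tr}M|>K(\sqrt u\,\|M\|_F+u\|M\|)\big)\le2e^{-u}$ for all $u\geq 0$.
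- **(M)** $\|z^\top Mz-\operatorname{Tr}M\|_{L^q}\le K\|M\|_F$, for a fixed $q>2$.

Condition (E) holds for independent sub-Gaussian coordinates (Rudelson and Vershynin, 2013). Condition (M) holds for independent coordinates with bounded moments of order $2q$ (Bai and Silverstein, 1998, Lemma 2.7). Appending one uncorrelated, standardized sub-Gaussian coordinate preserves (E), because the new terms are sub-exponential with norm $O(\|M\|)$. So $\epsilon$ may depend on $x$.

Let $n_i=|T_i|$ and $n_{ij}=|T_i\cap T_j|$, and let $\Sigma_i$ be the $S_i\times S_i$ block of $\Sigma$. If $\lambda_i=0$ and $\operatorname{rank}\Sigma_i\le n_i$, set $\kappa_i=0$. Otherwise let $\kappa_i>0$ be the unique solution of
$$\operatorname{Tr}\big(\Sigma_i(\Sigma_i+\kappa_iI)^{-1}\big)+\lambda_i/\kappa_i=n_i .$$
Let $\Omega_i$ be the $p\times p$ matrix equal to $(\Sigma_i+\kappa_iI)^+$ on $S_i\times S_i$ and zero elsewhere. Put
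$$b_i=\Omega_i\Sigma\beta,\qquad D_i=n_i-\operatorname{Tr}\big((\Omega_i\Sigma)^2\big),\qquad D=\min_iD_i .$$
The number $D_i$ measures the distance to the interpolation threshold. For ordinary least squares with invertible $\Sigma_i$, it equals $n_i-|S_i|$.

**Assumption 2 (Distance to the threshold).** $n\ge3$ and $D\ge\log^4n$.

Unless stated otherwise, $c,C>0$ depend only on $K$ and $q$, and may change from line to line.

### 1.3 Related works

**Risk of averaged linear estimators.** The closest result is that of Ando and Komaki (2023), which extends LeJeune et al. (2020). Chen et al. (2026) treat nested models fitted on the full sample, and allow general covariance when all models are underparametrized. Special cases of our matrix $H$ are known with general covariance. Patil et al. (2023) obtain it for random subsamples with common features, and Proposition B.11 of arXiv:2612.41595 gives a root-$n$ rate for two overlapping fits with common features. Ruben and Pehlevan (2023) obtain it for different features and a common Gaussian sample, by the replica method and from Loureiro et al. (2022). Ma and Sun (2026) study the stability of feature bagging. Our main addition is the sharp error bound, uniform over exponentially many heterogeneous models.

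**Choice of weights.** The jackknife criterion is due to Hansen and Racine (2012). Bellec et al. (2023) estimate the risk of finite subsample ensembles by corrected generalized cross-validation. Yu et al. (2026) give finite-sample guarantees for averages of sparse Lasso fits. For a large dictionary that does not depend on the data, $\sqrt{\log m/n}$ is the classical rate of convex aggregation (Tsybakov, 2003). Here the candidates are fitted on the same data as the weights and may interpolate them.

**Finite-sample analysis of one estimator.** Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free risk approximations for ridge regression. Han and Xu (2023) prove exponential bounds for Gaussian designs in the proportional regime. We borrow from Cheng and Montanari the idea of adding samples one at a time while lowering the regularization, so that the resolvent is nearly a martingale. We also use the small-ball method of Mendelson (2015).

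### 1.4 Outline

Section 2 states the theorems, Section 3 gives examples, and Section 4 lists what remains open. The Appendix contains the proofs.

## 2 Main results

### 2.1 Out-of-sample risk of model averaging estimators

Define
$$H_{ij}=\frac{\sigma^2+(\beta-b_i)^\top\Sigma(\beta-b_j)}{1-\dfrac{n_{ij}}{n_in_j}\operatorname{Tr}(\Omega_i\Sigma\Omega_j\Sigma)},\qquad \mathcal N(w)=\sum_i|w_i|\sqrt{H_{ii}}. \tag{1}$$
The denominator is positive when $D>0$, by the Cauchy–Schwarz inequality. Let $\Pi(t)=e^{-t}$ under (E), and $\Pi(t)=t^{-q/2}+D^{1-q/2}$ under (M).

**Theorem 2.1.** *Under Assumptions 1 and 2, let $1\le t\le cD$. With probability at least $1-Cm^2\Pi(t)$,*
$$|L_{ij}-H_{ij}|\le C\sqrt{t/D}\,\sqrt{H_{ii}H_{jj}}\qquad\text{for all }i,j.$$
*On this event, $|L(w)-w^\top Hw|\le C\sqrt{t/D}\,\mathcal N(w)^2$ for all $w$ with $\sum_iw_i=1$.*

*Proof.* See Appendix A.1. ∎

Under (E), the choice $t=3\log(2m)$ gives an error of order $\sqrt{\log(2m)/D}$. The weights may be negative and may depend on the data. The finite-moment case gives the following limit theorem.

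**Corollary 2.2.** *Let $x=\Sigma^{1/2}\xi$, where $\xi$ has independent standardized coordinates with uniformly bounded moments of order $8+\omega$, for some $\omega>0$. Let $\epsilon$ be independent of $\xi$. Suppose that $m$, $\|w\|_1$ and $\mathbb Ey^2$ are bounded and that $\liminf D/n>0$. Then, almost surely,*
$$R_X(\hat\beta_w)-(w^\top Hw-\sigma^2)\to0 .$$

*Proof.* The risk $R_X$ depends on the noise only through $\sigma^2$, so we may take the noise Gaussian. Then (M) holds with $q=4+\omega/2$. By (2) below, $H_{ii}\le(n_i/D_i)\mathbb Ey^2$ is bounded. For fixed $\alpha>0$, Theorem 2.1 with $t$ a small multiple of $D$ gives
$$\Pr(|L(w)-w^\top Hw|>\alpha)=O(n^{-1-\omega/4}).$$
Given $X$, the variable $L(w)$ is a Gaussian polynomial of degree at most two. By hypercontractivity and the Paley–Zygmund inequality, it lies weakly on each side of its conditional mean with probability at least an absolute constant. Hence the same bound holds for $\mathbb E[L(w)\mid X]$. The Borel–Cantelli lemma finishes the proof. ∎

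### 2.2 Out-of-sample risk of model averaging estimators: estimated weights

Let $\hat\beta_i^{(-k)}$ be candidate $i$ fitted on $T_i\setminus\{k\}$, and set
$$e_{ik}=y_k-x_k^\top\hat\beta_i^{(-k)},\qquad \hat H_{ij}=\frac1n\sum_{k=1}^ne_{ik}e_{jk},\qquad \hat{\mathcal N}(w)=\sum_i|w_i|\sqrt{\hat H_{ii}} .$$

**Theorem 2.3.** *Under Assumptions 1(E) and 2, let $1\le t\le cD$. With probability at least $1-Cnm^2e^{-t}$,*
$$|\hat H_{ij}-H_{ij}|\le C\sqrt{t/D}\,\sqrt{H_{ii}H_{jj}}\qquad\text{for all }i,j .$$

*Proof.* See Appendix A.2. ∎

Since $\hat H$ is positive semidefinite, both rules below are convex programs. Let $\Delta_m$ be the probability simplex.

**Corollary 2.4.** *Under Assumptions 1(E) and 2, suppose $\log(mn)\le cD$. Let $\varepsilon=C_0\sqrt{\log(mn)/D}$ for a suitable $C_0=C_0(K)$. The following hold with probability at least $1-C(mn)^{-2}$.*

*(i) Any minimizer $\hat w$ of $w^\top\hat Hw$ over $\Delta_m$ satisfies*
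$$L(\hat w)\le\min_{w\in\Delta_m}L(w)+2\varepsilon\max_iH_{ii}.$$

*(ii) Any minimizer $\tilde w$ of $w^\top\hat Hw+2\varepsilon\hat{\mathcal N}(w)^2$ subject to $\sum_iw_i=1$ satisfies*
$$L(\tilde w)\le\inf_{\sum_iw_i=1}\big\{L(w)+5\varepsilon\,\mathcal N(w)^2\big\}.$$

*Proof.* Apply both theorems with $t=4\log(mn)$. For all weights, $|L(w)-w^\top\hat Hw|\le\varepsilon\mathcal N(w)^2$ and $\mathcal N(w)^2/2\le\hat{\mathcal N}(w)^2\le2\mathcal N(w)^2$. The first inequality gives (i). Together they place the criterion in (ii) between $L(w)$ and $L(w)+5\varepsilon\mathcal N(w)^2$. ∎

In (ii), the risks of candidates that the oracle does not use are absent from the remainder.

### 2.3 Out-of-sample risk of model averaging estimators: lower bounds

**Theorem 2.5.** *(i) Let $m\to\infty$, and let $s$ be an integer with $\log m\le s\le n$. There are Gaussian data and $m$ min-norm candidates with $s/2\le D\le s$ such that, with probability tending to one,*
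$$\max_i L_{ii}/H_{ii}-1\ge c\sqrt{\log m/D}.$$

*(ii) Let $\log m/\log n\to\infty$ and $\log m/n\to0$. There are $m$ least-squares candidates and a class $\mathcal P$ of distributions, satisfying (E) with an absolute $K$, $D=n-1$ and $\max_iH_{ii}\le2$, such that every data-dependent $\hat w\in\Delta_m$ has*
$$\sup_{\mathcal P}\Pr\Big(L(\hat w)-\min_{w\in\Delta_m}L(w)\ge\tfrac1{10}\sqrt{\log m/n}\Big)\to1 .$$

*Proof.* See Appendix A.3. ∎

Part (i) shows that Theorem 2.1 is sharp in both $m$ and $D$, and that the formula can fail once $\log m$ is of order $D$. Part (ii) matches Corollary 2.4(i).

## 3 Examples

**Isotropic features.** Let $\Sigma=I$ and $\lambda_i=0$, and put $a_i=\min(1,n_i/|S_i|)$. Then $D_i=a_i\big|n_i-|S_i|\big|$, and (1) becomes
$$H_{ij}=\frac{\sigma^2+\sum_l\beta_l^2(1-a_i1_{\{l\in S_i\}})(1-a_j1_{\{l\in S_j\}})}{1-a_ia_jn_{ij}|S_i\cap S_j|/(n_in_j)} .$$
Subtracting $\sigma^2$ and passing to proportional limits gives the matrices in Theorems 2.1 and 2.3 of Ando and Komaki (2023).

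**Complete subsets around a large model.** Fix at most $n/2$ variables. Take as candidates all least-squares fits, on the full sample, that add $s$ further variables out of $p$. Then $m\le p^s$ and $D\ge n/2-s$ for every $\Sigma$. Under (E) and with $\mathbb Ey^2$ bounded, the excess prediction error of the jackknife weights over the best convex weights tends to zero in probability whenever $s\log p=o(n)$. No sparsity of $\beta$ is needed.

## 4 Conclusion

One formula describes the prediction error of model averaging for arbitrary covariance and up to $e^{o(D)}$ candidates, and the jackknife estimates it throughout that range.

Three questions remain. We do not know whether $D\ge\log^4n$ can be weakened to $D\to\infty$. Our errors are measured against prediction errors that include $\sigma^2$, so they may exceed a very small excess risk. Finally, the lower bound for weight selection covers only $D\asymp n$ and superpolynomial $m$.

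## A Appendix

Except in A.3, we put $\varepsilon=\sqrt{t/D}$. "With high probability" means with probability at least $1-C\Pi(t)$. The constant $c$ in the condition $1\le t\le cD$ is chosen last, so $\varepsilon$ and $1/D$ are as small as needed. We write $\langle M,M'\rangle=\operatorname{Tr}(M^\top M')$. We also set $\pi(u)=e^{-u}$ under (E) and $\pi(u)=u^{-q/2}$ under (M).

### A.1 Proof of Theorem 2.1

#### A.1.1 Proof sketch for Theorem 2.1

We move from the population residual of each candidate to its fitted residual by revealing one sample at a time. The inner product $\tau$ of two resolvents and the inner product $f$ of two residuals are nearly martingales, except at samples shared by both candidates. There they have drifts $\tau^2$ and $\tau f$, and solving these recursions gives (1). The relative noise in $f$ is of order $1/(D+j)$ when $j$ samples remain, which sums to a variance of order $1/D$. The required bound on the resolvent is deterministic until the last $O(D)$ steps, where a small-ball argument supplies it.

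#### A.1.2 Detailed proof of Theorem 2.1

**Step 1: reductions.** By a union bound it suffices to treat two candidates, labelled 1 and 2, which may coincide. Relabel the samples so that $T_1\cap T_2=\{1,\dots,n_{12}\}$. For $a=1,2$, let $A_a$ consist of the columns of $A$ in $S_a$, and put
$$\Xi_a=A_aA_a^\top,\qquad P_a=A\Omega_aA^\top=\Xi_a(\Xi_a+\kappa_aI)^+,\qquad r_a=\theta-A\hat\beta_a.$$
Since $A^\top A=\Sigma$ and $A^\top\theta=\Sigma\beta$,
$$L_{12}=\langle r_1,r_2\rangle,\qquad H_{12}=\frac{\langle(I-P_1)\theta,(I-P_2)\theta\rangle}{1-n_{12}\operatorname{Tr}(P_1P_2)/(n_1n_2)},\qquad D_a=n_a-\operatorname{Tr}P_a^2 . \tag{2}$$
For $\lambda_a>0$ we also have
$$r_a=\Big(I+\lambda_a^{-1}\Xi_a\sum_{k\in T_a}z_kz_k^\top\Big)^{-1}\theta,\qquad n_a=\operatorname{Tr}P_a+\lambda_a/\kappa_a .$$
These formulas make sense for every $\Xi_a\succeq0$ and are continuous in $\Xi_a$. As $\lambda_a\downarrow0$, the ridge estimator converges to the min-norm estimator, and $\kappa_a$ and $P_a$ converge to their values at $\lambda_a=0$. The leave-one-out residuals are continuous in the same way.

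By Fatou's lemma we may therefore assume $\lambda_a>0$ and $\Xi_a\succ0$, at the cost of halving $D$. From now on, $D$ is any number with $\frac12\log^4n\le D\le\min(D_1,D_2)$. We also assume $\theta\ne0$, since otherwise there is nothing to prove.

**Step 2: the interpolating process.** Let $\chi_{a,k}=1_{\{k\in T_a\}}$ and
$$\mu_a=\frac{\lambda_a}{n_a\kappa_a}=1-\frac{\operatorname{Tr}P_a}{n_a}\in(0,1],\qquad v_a=n_a\kappa_a\Xi_a^{-1}\theta .$$
For $0\le k\le n$, define
$$G_{a,k}=\Big(n_aP_a^{-1}+\sum_{l\le k}\chi_{a,l}\big(z_lz_l^\top/\mu_a-I\big)\Big)^{-1},\qquad r_{a,k}=G_{a,k}v_a .$$
Because $P_a^{-1}=I+\kappa_a\Xi_a^{-1}$, we have $r_{a,0}=(I-P_a)\theta$ and $r_{a,n}=r_a$.

Let $k_{ab}=|T_a\cap T_b\cap\{1,\dots,k\}|$, and introduce the scales
$$d_{a,k}=D+n_a-k_{aa},\qquad g_k=(d_{1,k}d_{2,k})^{-1/2},\qquad \delta_k=\max_a\chi_{a,k}/d_{a,k}.$$
Then $g_k\le\delta_k$ for $1\le k\le n_{12}$, and
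$$G_{a,k}^{-1}\succ(d_{a,k}-D)I, \tag{3}$$
$$\sum_k\delta_k\le C\log n,\qquad \sum_k\delta_k^{3/2}\le CD^{-1/2},\qquad \sum_k\delta_k^2\le C/D. \tag{4}$$

We follow the quantities
$$\phi_{a,k}=\mu_a+\operatorname{Tr}G_{a,k}-1,\qquad \tau_{ab,k}=\langle G_{a,k},G_{b,k}\rangle,\qquad f_{ab,k}=\langle r_{a,k},r_{b,k}\rangle .$$
The first starts at zero. The other two will be compared with
$$\bar\tau_{ab,k}=\frac{\tau_{ab,0}}{1-k_{ab}\tau_{ab,0}},\qquad \bar f_{ab,k}=\frac{f_{ab,0}}{1-k_{ab}\tau_{ab,0}} .$$
Note that $\bar f_{ab,n}=H_{ab}$. At step $k$, both $\bar\tau_{ab}$ and $\bar f_{ab}$ are multiplied by $1+\chi_{a,k}\chi_{b,k}\bar\tau_{ab,k}$.

Put $\nu_k=(\bar f_{11,k}\bar f_{22,k})^{1/2}$. We have $\tau_{aa,0}=(n_a-D_a)/n_a^2\le1/(n_a+D)$. The Cauchy–Schwarz inequality, together with $1-\sqrt{uu'}\ge\sqrt{(1-u)(1-u')}$ for $u,u'\in[0,1]$, gives
$$\bar\tau_{aa,k}\le\frac1{d_{a,k}},\qquad 0\le\bar\tau_{12,k}\le\sqrt{\bar\tau_{11,k}\bar\tau_{22,k}}\le g_k,\qquad \frac{\nu_k}{\nu_{k-1}}\ge1+\chi_{1,k}\chi_{2,k}\bar\tau_{12,k}. \tag{5}$$

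For a constant $K_1$, consider the condition
$$\|G_{a,k}\|\le K_1/d_{a,k},\qquad \|r_{a,k}\|^2\le2\bar f_{aa,k}\qquad(a=1,2). \tag{P}$$
By Lemma A.1, with high probability the following hold up to and including the first time at which (P) fails:
$$|\phi_{a,k}|\le C\sqrt t\,(\log n)/d_{a,k}, \tag{6}$$
$$|\tau_{12,k}-\bar\tau_{12,k}|\le C\varepsilon Dg_k\delta_k\qquad(1\le k\le n_{12}), \tag{7}$$
$$|f_{12,k}-\bar f_{12,k}|\le C\varepsilon\nu_k. \tag{8}$$
At $k=n$, (8) is the theorem. It remains to choose $K_1$ so that, with high probability, (P) never fails.

**Step 3: verification of (P).** This concerns one candidate at a time. Discard the samples it does not use, write $N=n_a$, and drop the index $a$. Apply Lemma A.1 to two copies of this candidate, so that $g_k=\delta_k=1/d_k$. By (8), the bound on $r_k$ still holds at the first failure time. Only the bound on $G_k$ needs attention.

Let $\eta$ be a small constant, and set
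$$K_1=2/\eta^2,\qquad \ell=\lceil\eta D\rceil\le 2\eta D,\qquad k_0=N-2\ell .$$
For $k\le N-\ell$, (3) gives $\|G_k\|\le1/(N-k)\le K_1/d_k$. So with high probability (P) holds through time $k_0$, and (5)–(7) give
$$\operatorname{Tr}G_{k_0}\le2,\qquad \operatorname{Tr}G_{k_0}^2\le2/D. \tag{9}$$
Condition on $z_1,\dots,z_{k_0}$ satisfying (9). Let $\Theta=G_{k_0}^{-1}-2\ell I\succeq0$, and let $W$ have rows $z_{k_0+1}^\top,\dots,z_{k_0+\ell}^\top$. Since $\mu\le1$, we have $G_k^{-1}\succeq\Theta+W^\top W$ for all $k>N-\ell$. We claim that
$$\Theta+W^\top W\succeq\eta\ell I\quad\text{with probability at least }1-e^{-c\ell}. \tag{10}$$
This gives $\|G_k\|\le1/(\eta^2D)\le K_1/d_k$ for the remaining $k$, as required.

To prove (10), it is enough to consider $\mathcal V=\{v:\|v\|=1,\ v^\top\Theta v\le\eta\ell\}$. Put $\Theta'=I+\Theta/(\eta\ell)$. By (9), at most $32\ell^2/D\le64\eta\ell$ eigenvalues of $G_{k_0}$ exceed $1/(4\ell)$. Every other eigenvalue $u$ corresponds to an eigenvalue of $\Theta$ that is at least $1/(2u)$. Hence
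$$\operatorname{Tr}\Theta'^{-1}\le64\eta\ell+2\eta\ell\operatorname{Tr}G_{k_0}\le68\eta\ell .$$
As $v^\top\Theta'v\le2$ on $\mathcal V$, independent random signs $\varsigma_l$ satisfy
$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_l\varsigma_l(Wv)_l\Big|\le\big(2\ell\operatorname{Tr}\Theta'^{-1}\big)^{1/2}\le12\sqrt\eta\,\ell .$$

Let $\psi(u)=\min(u^2,1)$. Assumption 1 bounds $\mathbb E(z^\top v)^4$ for unit $v$. By the Paley–Zygmund inequality, $\mathbb E\psi(z^\top v)\ge c_0$ with $c_0=c_0(K)>0$. Fact 2 now shows that, with probability at least $1-e^{-c\ell}$,
$$\inf_{v\in\mathcal V}\|Wv\|^2\ge c_0\ell-C\sqrt\eta\,\ell-c_0\ell/4 .$$
Here $C$ is absolute, so the right side exceeds $\eta\ell$ for small $\eta=\eta(K)$. This proves (10) and the theorem. ∎

### A.2 Proof of Theorem 2.3

#### A.2.1 Proof sketch for Theorem 2.3

We follow the rescaled residuals at the samples already revealed. Their inner product stays close to $kf_{12,k}$, and at the final time they nearly equal the leave-one-out residuals. This needs one more operator norm bound, which we prove on blocks of geometrically decreasing length.

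#### A.2.2 Detailed proof of Theorem 2.3

Keep the notation of A.1.2. Let $Y_{a,k}$ have $k$ rows, the $l$-th being $z_l^\top/\mu_a$ if $l\in T_a$ and $z_l^\top$ otherwise. Put
$$B_{a,k}=Y_{a,k}G_{a,k},\qquad h_{a,k}=Y_{a,k}r_{a,k},\qquad \tau_k^*=\langle B_{1,k},B_{2,k}\rangle,\qquad f_k^*=\langle h_{1,k},h_{2,k}\rangle .$$
For a constant $K_2$, consider the condition
$$\|B_{a,k}\|^2\le\frac{K_2n}{d_{a,k}^2},\qquad \|B_{a,k}\|_F^2\le\frac{K_2n}{d_{a,k}},\qquad \|h_{a,k}\|^2\le K_2n\bar f_{aa,k}\qquad(a=1,2). \tag{Q}$$
By Lemma A.1, with high probability the following hold up to and including the first failure of (P) or (Q):
$$|\tau_k^*-k\tau_{12,k}|\le Cn\varepsilon Dg_k\delta_k\qquad(1\le k\le n_{12}), \tag{11}$$
$$|f_k^*-kf_{12,k}|\le Cn\varepsilon\nu_k . \tag{12}$$

**Step 1: (Q) for one candidate on its own $N$ samples.** Apply these estimates to two copies of the candidate, with $n$ replaced by $N$. We know that (P) holds throughout, with high probability. Up to and including the first failure of (Q), the estimates give
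$$|\phi_k|\le C\varepsilon,\qquad \|B_k\|_F^2\le2N/d_k,\qquad \|h_k\|^2\le2N\bar f_k . \tag{13}$$
It therefore suffices to prove, over the same range, that $\|B_k\|^2\le C_*N/d_k^2$ with $C_*$ independent of $K_2$. We can then take $K_2=\max(C_*,2)$.

Let $Z_k$ have rows $z_1^\top,\dots,z_k^\top$, let $\Gamma_k=(NP^{-1}-kI)^{-1}$, and put
$$R_k=(\mu I+Z_k\Gamma_kZ_k^\top)^{-1}=\mu^{-1}I-\mu^{-2}Z_kG_kZ_k^\top .$$
Since $B_k=R_kZ_k\Gamma_k$, for $k<N$ we have
$$\|B_k\|^2\le\|\Gamma_k\|\,\|R_k\|\le\|R_k\|/(N-k). \tag{14}$$

Fix a small constant $\zeta$ and divide time into blocks, starting at $0$. A block starting at $k$ has length $\ell=\lfloor\zeta(N-k)\rfloor$ if $N-k>\zeta D/K_1$. Otherwise it is the last block, and $\ell=N-k$. At the start of every block, $N-k\ge cd_k$ and $\ell\ge cD$. Also $\ell\|G_k\|\le\zeta$, by (3) or (P).

Consider a block starting at a time $k$ at which (P) and (13) hold. Write $G=G_k$ and $B=B_k$. For $1\le j\le\ell$, let $W$ contain the next $j$ rows, and set
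$$J=(I-jG)^{-1},\qquad S=\mu I+WGJW^\top,\qquad F=S^{-1}WGJ .$$
The Woodbury identity gives $G_{k+j}=GJ-GJW^\top F$. Together with block inversion, this gives
$$B_{k+j}=\begin{pmatrix}BJ-BJW^\top F\\ F\end{pmatrix}, \tag{15}$$
$$u^\top R_{k+j}u=u_1^\top(R_k-jBJB^\top)u_1+\big\|S^{-1/2}(WJB^\top u_1-u_2)\big\|^2 \tag{16}$$
for $u=(u_1,u_2)\in\mathbb R^k\times\mathbb R^j$.

We have $I\preceq J\preceq(1+2\zeta)I$ and $\ell\|G\|_F^2\le2\zeta$, and we may assume $|\phi_k|\le\sqrt\zeta$. Facts 3 and 4, applied conditionally on the past, give for all $j\le\ell$ and $\|u_1\|\le1$
$$S\succeq(1-C\sqrt\zeta)I,\qquad \|WJB^\top u_1\|\le\sqrt\ell\,\|B^\top u_1\|+C\sqrt{\zeta\ell}\,\|B\|+C\|B\|_F . \tag{17}$$
The constants in (17) depend only on $K$. Summed over all blocks, the failure probabilities are at most $Cne^{-cD}\le Ce^{-t}$.

Take $j=\ell$ and $\|u\|=1$ in (16). For small $\zeta$, (17) bounds the last term by
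$$\ell\|B^\top u_1\|^2+\tfrac12\ell\|B\|^2+C(1+\|B\|_F^2).$$
The first summand is at most $\ell u_1^\top BJB^\top u_1$, which (16) subtracts. Using (13) and (14), we obtain
$$\|R_{k+\ell}\|\le\Big(1+\frac{\ell}{2(N-k)}\Big)\|R_k\|+\frac{CN}{N-k}.$$
Thus $\varrho_k=(N-k)\|R_k\|/N$ satisfies $\varrho_{k+\ell}\le(1-\zeta/4)\varrho_k+C$, with $\varrho_0=0$. So $\varrho_k$ is bounded at the starts of the blocks, and (14) gives $\|B\|^2\le CN/(N-k)^2$.

Inside a block, $\|F\|^2\le\|GJ\|\,\|S^{-1}\|\le4\|G\|$. Hence (15) and (17) yield
$$\|B_{k+j}\|^2\le C\big(\|B\|^2+\|G\|(1+\|B\|_F^2)\big)\le\frac{CN}{(N-k)^2}\le\frac{C_*N}{d_{k+j}^2}.$$
None of these constants involves $K_2$, so Step 1 is complete.

**Step 2: unused samples.** Let $W$ now contain the rows outside $T_a$. It is independent of all the $G_{a,k}$ and $r_{a,k}$. By Fact 3 and Bernstein's inequality, with probability at least $1-Cne^{-n}$ we have, for all $k$,
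$$\|WG_{a,k}\|\le C\big(\sqrt n\|G_{a,k}\|+\|G_{a,k}\|_F\big),\qquad \|WG_{a,k}\|_F^2\le Cn\|G_{a,k}\|_F^2,\qquad \|Wr_{a,k}\|^2\le Cn\|r_{a,k}\|^2 .$$
Here $\|G_{a,k}\|_F^2\le C/d_{a,k}$ and $d_{a,k}\le2n$. After enlarging $K_2$, condition (Q) therefore holds at all times for the original pair, with high probability. Now (8) and (12) give
$$\big|n^{-1}\langle h_{1,n},h_{2,n}\rangle-H_{12}\big|\le C\varepsilon\sqrt{H_{11}H_{22}} . \tag{18}$$

**Step 3: leave-one-out residuals.** For $k\notin T_a$, we have $e_{ak}=(h_{a,n})_k$. For $k\in T_a$, put $G^{(k)}=(G_{a,n}^{-1}-z_kz_k^\top/\mu_a)^{-1}$. Then $e_{ak}=z_k^\top G^{(k)}v_a$, and the Sherman–Morrison formula gives
$$e_{ak}=s^{(k)}(h_{a,n})_k,\qquad s^{(k)}=\mu_a+z_k^\top G^{(k)}z_k .$$
For the last index $k$ of $T_a$, we have $G^{(k)}=G_{a,k-1}(I-G_{a,k-1})^{-1}$. So (P), (6) and (E) give $|s^{(k)}-1|\le C\varepsilon$ with probability at least $1-Ce^{-t}$.

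The $s^{(k)}$ are identically distributed, so this holds for all $k\in T_a$ with probability at least $1-Cne^{-t}$. The vector $(e_{ak})_k$ is then within $C\varepsilon\sqrt{nH_{aa}}$ of $h_{a,n}$. Combining this with (Q), (18) and a union bound over pairs proves the theorem. ∎

### A.3 Proof of Theorem 2.5

In both parts, $\lambda_i=0$ and every candidate uses all the samples.

**(i)** Let $x\sim N(0,I_p)$ with $p=m(n+s)$, and let $y\sim N(0,1)$ be independent of $x$. Take disjoint sets $S_i$ of size $n+s$. Then $D=ns/(n+s)$ and $H_{ii}=1+n/s$. With $\mathbf y$ the response vector, the inverse Wishart law gives
$$L_{ii}=1+\mathbf y^\top(X_{S_i}X_{S_i}^\top)^{-1}\mathbf y=1+\|\mathbf y\|^2/V_i,$$
where the $V_i$ are independent $\chi^2_{s+1}$ variables.

By Stirling's formula, the density of $V_i$ at $s-u\sqrt s$ is at least $cs^{-1/2}e^{-Cu^2}$ for $0\le u\le\sqrt s/2$. Hence $\Pr(V_i\le s-c_1\sqrt{s\log m})\ge m^{-1/2}$ for a small $c_1$ and large $m$. With probability tending to one, this event occurs for some $i$. The claim follows because $n/s\ge1$ and $\|\mathbf y\|^2/n-1=O_P(n^{-1/2})=o_P(\sqrt{\log m/s})$.

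**(ii)** Put $\varepsilon=\sqrt{\log m/n}$. Let $y$ be a random sign and $x=ay+\zeta$, where $a\in\mathbb R^m$ and $\zeta\sim N(0,I_m)$ is independent of $y$. Let $\mathcal P$ consist of these laws, and take $S_i=\{i\}$. Then $z=(y,\zeta)$ satisfies (E), $D=n-1$ and $H_{ii}\le n/(n-1)$.

Let $\hat a_i$ and $V_i$ be the empirical mean and variance of $(y_kx_{ki})_k$. They are independent, and $nV_i\sim\chi^2_{n-1}$. The fitted coefficient is $\hat b_i=\hat a_i/(\hat a_i^2+V_i)$. With $c_i=a_i\hat b_i$,
$$L(w)=\Big(1-\sum_iw_ic_i\Big)^2+\sum_iw_i^2\hat b_i^2 .$$

Give the $a_i$ independent $N(1,1/n)$ priors. Then the variables $\xi_i=a_i-(1+\hat a_i)/2$ are independent $N(0,1/(2n))$ and are independent of the data. Put $\bar c_i=(1+\hat a_i)\hat b_i/2$. With probability tending to one, $\hat a_i-1$, $V_i-1$ and $\xi_i$ are $O(\varepsilon)$ uniformly in $i$. Taylor expansion then gives
$$\bar c_i=\tfrac12+U_i+O(\varepsilon^2),\qquad c_i=\tfrac12+U_i+\tfrac12\xi_i+O(\varepsilon^2),\qquad U_i=\tfrac14(\hat a_i-V_i).$$
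The asymptotic variances of $U_i$ and $U_i+\xi_i/2$ are $1/(4n)$ and $3/(8n)$. Up to a deterministic $O(1/n)$ shift and a factor $1+O(1/n)$ in the scales, each is an average of $n-1$ i.i.d. centered variables with exponential moments. Cramér's moderate deviation theorem gives, for fixed $u>0$,
$$\Pr(U_i>u\varepsilon)=m^{-2u^2+o(1)},\qquad \Pr(U_i+\xi_i/2>u\varepsilon)=m^{-4u^2/3+o(1)} .$$
Use $u=0.71$ in the first relation and $u=0.86$ in the second, together with independence across $i$. With probability tending to one, $\max_i\bar c_i\le\frac12+0.715\varepsilon$, while at least $m^{0.01}\ge n$ indices satisfy $\frac12+0.85\varepsilon\le c_i\le1$. Equal weights on $n$ of these indices give $\min_{\Delta_m}L\le\frac14-0.84\varepsilon$.

For any data-dependent $\hat w\in\Delta_m$, conditioning on the data shows that
$$\sum_i\hat w_i(c_i-\bar c_i)=\sum_i\hat w_i\hat b_i\xi_i=O_P(n^{-1/2})=o_P(\varepsilon).$$
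Hence $L(\hat w)\ge\frac14-0.72\varepsilon$ with probability tending to one. The supremum over $\mathcal P$ is at least the average under the prior, which proves the claim. ∎

### A.4 Some standard results

Let $\|\cdot\|_\circ$ be the sub-exponential norm under (E) and the $L^q$ norm under (M). In both cases,
$$\|z^\top Mz-\operatorname{Tr}M\|_\circ\le C\|M\|_F,$$
and the inequality in (E) holds with $2\pi(u)$ on the right side. Below, $W$ has $j$ independent rows distributed as $z^\top$.

**Fact 1 (Bernstein and Burkholder).** If martingale differences $\xi_k$ have conditional $\|\cdot\|_\circ$ norms at most deterministic numbers $\alpha_k$, then with probability at least $1-2\pi(t)$,
$$\max_k\Big|\sum_{l\le k}\xi_l\Big|\le C\Big(\sqrt{t\textstyle\sum_k\alpha_k^2}+t\max_k\alpha_k\Big).$$

**Fact 2 (symmetrization, contraction and bounded differences; see Boucheron et al., 2013).** Let $\psi:\mathbb R\to[0,1]$ be 2-Lipschitz with $\psi(0)=0$, and let $\mathcal V$ be a bounded set. With probability at least $1-e^{-2u^2/j}$,
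$$\sup_{v\in\mathcal V}\sum_l\big(\mathbb E\psi(z^\top v)-\psi((Wv)_l)\big)\le8\,\mathbb E\sup_{v\in\mathcal V}\Big|\sum_l\varsigma_l(Wv)_l\Big|+u .$$

**Fact 3 (the matrix deviation inequality of Liaw et al., 2017, for an ellipsoid).** Under (E), for a fixed matrix $M$, with probability at least $1-2e^{-u}$,
$$\|WMv\|\le\sqrt j\,\|Mv\|+C\big(\|M\|_F+\sqrt u\,\|M\|\big)\qquad\text{for all }\|v\|\le1 .$$

**Fact 4.** Under (E), for symmetric $M$ and $\ell\ge j$, with probability at least $1-Ce^{-\ell}$,
$$\|WMW^\top-(\operatorname{Tr}M)I\|\le C\big(\sqrt\ell\,\|M\|_F+\ell\|M\|\big).$$

*Proof.* For the diagonal, use (E) with $u=2\ell$. For independent centered sub-Gaussian vectors $\xi,\xi'$, we have $\mathbb E\exp(s\xi^\top M\xi')\le\exp(Cs^2\|M\|_F^2)$ when $|s|\le c/\|M\|$ (Vershynin, 2018, Lemmas 6.2.2 and 6.2.3). For a unit vector $v$, the sum $\sum_{l\ne l'}v_lv_{l'}z_l^\top Mz_{l'}$ is four times the average, over subsets $\mathcal I$, of $(\sum_{l\in \mathcal I}v_lz_l)^\top M(\sum_{l\notin \mathcal I}v_lz_l)$. By Jensen's inequality it satisfies the same bound, with other constants. Chernoff's inequality and a $1/4$-net of size $9^j$ finish the proof. ∎

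### A.5 Auxiliary lemmas

The main lemma is the following. Its proof uses the two lemmas after it.

**Lemma A.1.** *Fix $K_1$ and $K_2$, and allow $c$ and $C$ to depend on them. With high probability, (6)–(8) hold for all $k\le n$ up to and including the first failure of (P), and (11)–(12) hold up to and including the first failure of (P) or (Q).*

We write $\xi=\mathcal O(\alpha;\alpha')$ if $|\mathbb E\xi|\le C\alpha$ and $\|\xi-\mathbb E\xi\|_\circ\le C\alpha'$. At step $k$ of the process, $\xi$ is a function of $z_1,\dots,z_k$, and both bounds are conditional on $z_1,\dots,z_{k-1}$.

**Lemma A.2.** *Let $0<\delta\le1$. Let $Q$ be a vector of at most three quadratic forms in $z$, each with a matrix $M'$ satisfying $\|M'\|+\|M'\|_F^2\le C\delta$. Suppose that $\Psi$ and its first two derivatives are bounded by $C$ on the cube of half-width $1/4$ centered at $\mathbb EQ$. For any $M$, outside an event of probability at most $C\pi(c/\delta)$,*
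$$\Psi(Q)\,z^\top Mz=\Psi(\mathbb EQ)\operatorname{Tr}M+\mathcal O\big(\delta\|M\|_{\rm Tr}+\sqrt\delta\|M\|_F;\ \|M\|_F+\sqrt\delta\|M\|_{\rm Tr}\big).$$

*Proof.* Let $\check Q$ be the projection of $Q$ onto the cube. Then
$$\Pr(\check Q\ne Q)\le C\pi(c/\delta),\qquad \|\check Q-\mathbb EQ\|\le\|Q-\mathbb EQ\|,\qquad \|\mathbb E\check Q-\mathbb EQ\|\le C\,\mathbb E\|Q-\mathbb EQ\|^2\le C\delta .$$
By Taylor's formula, the bounded variable $\check\Psi=\Psi(\check Q)$ equals $\Psi(\mathbb EQ)+\mathcal O(\delta;\sqrt\delta)$. Now write
$$\check\Psi\, z^\top Mz=\check\Psi\operatorname{Tr}M+\check\Psi\,(z^\top Mz-\operatorname{Tr}M).$$
The last term has $\|\cdot\|_\circ$ norm at most $C\|M\|_F$. Its mean is a covariance, bounded by $C\sqrt\delta\|M\|_F$. ∎

**Lemma A.3.** *Let $\xi_k=\mathcal O(\alpha_k;\alpha_k')$, where $\alpha_k,\alpha_k',\gamma_k\ge0$ are deterministic and $\sum_k\gamma_k\le C$. With probability at least $1-2\pi(t)$, the following holds for every $k'$. If $u_0=0$ and $u_k=\vartheta_ku_{k-1}+\xi_k$ with $0\le\vartheta_k\le1+\gamma_k$ for $k\le k'$, then*
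$$|u_{k'}|\le C\Big(\sum_k\alpha_k+\sqrt{t\textstyle\sum_k\alpha_k'^2}+t\max_k\alpha_k'\Big).$$

*Proof.* Dividing $u_k$ and $\xi_k$ by the bounded deterministic product $\prod_{l\le k}(1+\gamma_l)$ reduces to the case $\vartheta_k\le1$. Then $u_{k'}=\sum_{l\le k'}c_l\xi_l$ with $0\le c_1\le\dots\le c_{k'}=1$. Summation by parts gives $|u_{k'}|\le2\max_k|\sum_{l\le k}\xi_l|$. Apply Fact 1 to the centered terms. ∎

**Proof of Lemma A.1.** We prove the estimates in turn. In each case the process is also stopped at the first failure of the estimates already proved, and all error terms are set to zero after stopping. So at step $k$ we may assume the relevant conditions at time $k-1$. The exceptional events of Lemma A.2 have total probability at most
$$C\sum_{j\ge0}\pi(c(D+j))\le C\Pi(t),$$
and we discard them.

At step $k$, write $z=z_k$, $\chi_a=\chi_{a,k}$, $\chi=\chi_1\chi_2$, $d_a=d_{a,k}$, $g=g_k$, $\delta=\delta_k$ and $\nu=\nu_k$. All other quantities without a time index are taken at time $k-1$, and we omit the subscript $12$. Each of $d_a$, $g$ and $\nu$ changes by a factor of at most two in one step.

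If $\chi_a=1$, put
$$J_a=(I-G_a)^{-1},\qquad s_a=\mu_a+z^\top G_aJ_az,\qquad E_a=J_a-J_azz^\top J_a/s_a .$$
If $\chi_a=0$, put $J_a=I$, $s_a=1$ and $E_a=0$. The Sherman–Morrison formula gives
$$G_{a,k}=G_a+G_aE_aG_a, \tag{19}$$
and shows that the last row of $B_{a,k}$ is $z^\top J_aG_a/s_a$.

As long as (P) holds and $|\phi_a|\le1/8$, we have $\|G_a\|_F^2\le\|G_a\|\operatorname{Tr}G_a\le C/d_a$ and $\|J_a-I\|\le C/d_a$. If also $\chi_a=1$, the conditional mean of $s_a$ is $1+\phi_a+O(1/d_a)\in[3/4,5/4]$. So Lemma A.2 applies to the factors $1/s_a$.

**Proof of (6).** Stop also when some $|\phi_a|$ exceeds $1/8$. For $k\in T_a$, take the trace in (19) and use Lemma A.2 with $M=J_aG_a^2J_a$ and with $1/d_a$ in place of $\delta$. This gives
$$\phi_{a,k}=\Big(1+\frac{\operatorname{Tr}G_a^2}{\mu_a+\operatorname{Tr}G_a}\Big)\phi_a+\mathcal O(d_a^{-2};d_a^{-3/2}).$$
The fraction is at most $\|G_a\|$. Using (3) when $d_{a,k-1}\ge2D$, and (P) otherwise, we get $\|G_a\|\le1/d_{a,k-1}+CD/d_a^2$.

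Thus $u_k=d_{a,k}\phi_{a,k}$ satisfies Lemma A.3 with $\gamma_k=CD\chi_a/d_a^2$ and $\xi_k=\chi_a\mathcal O(d_a^{-1};d_a^{-1/2})$. Therefore
$$|u_k|\le C\big(\log n+\sqrt{t\log n}+t/\sqrt D\big)\le\rho:=C'\sqrt t\log n ,$$
where we take $\rho\ge1$. Since $\rho/D\le C\varepsilon<1/8$, the extra stopping is not triggered. This proves (6).

**One-step expansion.** Write
$$\mathcal E(M)=\mathcal O\big(\rho\delta\|M\|_{\rm Tr}+\sqrt\delta\|M\|_F;\ \|M\|_F+\sqrt\delta\|M\|_{\rm Tr}\big).$$
By (6) and Lemma A.2, $\operatorname{Tr}(E_aM)=\chi_a\mathcal E(M)$ for every $M$ determined by the past.

Take either $U_a=I$ or $U_a=n^{-1/2}Y_{a,k-1}$, and either $V_a=I$ or $V_a=v_a$, with the same choice for both $a$. Conditions (P) and, for the second choice of $U_a$, (Q) give
$$\|U_aG_a\|\le C/d_a,\qquad \|U_aG_a\|_F^2\le C/d_a,\qquad \|U_ar_a\|^2\le C\bar f_{aa}. \tag{20}$$
With $U_a$ and $V_a$ held fixed, (19) changes $\langle U_1G_1V_1,U_2G_2V_2\rangle$ by
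$$\operatorname{Tr}(E_1M_1)+\operatorname{Tr}(E_2M_2)+\operatorname{Tr}(E_1M_3E_2M_4).$$
Here
$$M_1=(U_1G_1)^\top(U_2G_2V_2)(G_1V_1)^\top,\qquad M_3=(U_1G_1)^\top U_2G_2,\qquad M_4=G_2V_2(G_1V_1)^\top,$$
and $M_2$ is $M_1$ with the indices exchanged.

The third trace vanishes unless $\chi=1$. In that case (20) gives $\|M_3\|_{\rm Tr}\le Cg$ and $\|M_3\|\le Cg^2\le Cg\delta$. Expanding $E_1$ and $E_2$ produces four terms. The three with at most one factor $zz^\top$ are $\mathcal O(g\delta\|M_4\|_{\rm Tr};g\delta\|M_4\|_{\rm Tr})$, by Lemma A.2. The fourth is
$$g\,\frac{z^\top J_1M_3J_2z/g}{s_1s_2}\;z^\top J_2M_4J_1z .$$
Apply Lemma A.2 with the displayed fraction as $\Psi(Q)$. This is allowed because the operator norm and the squared Frobenius norm of $M_3/g$ are $O(\delta)$, and its trace norm is $O(1)$. Moreover $\Psi(\mathbb EQ)=\operatorname{Tr}M_3/g+O(\rho\delta)$. The whole change is therefore
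$$\chi\operatorname{Tr}M_3\operatorname{Tr}M_4+\chi_1\mathcal E(M_1)+\chi_2\mathcal E(M_2)+\chi\,\mathcal E(gM_4). \tag{21}$$

If $V_a=I$ and $k\le n_{12}$, then by (20) each of $M_1$, $M_2$ and $gM_4$ has trace norm $O(g\delta)$ and Frobenius norm $O(g\delta^{3/2})$. If $V_a=v_a$, each matrix that contributes an error to (21) has rank at most one and norm $O(\nu\delta)$. Taking $U_a=I$, we obtain
$$\tau_k=\tau+\tau^2+g\delta\,\mathcal O(\rho\delta;\sqrt\delta)\qquad(k\le n_{12}), \tag{22}$$
$$f_k=f+\chi\tau f+\nu\,\mathcal O(\rho\delta^2+\delta^{3/2};\delta). \tag{23}$$

For $\tau^*$ and $f^*$ we take $U_a=n^{-1/2}Y_{a,k-1}$, and we must add the contributions of the new rows. By Lemma A.2 these are
$$\frac{z^\top J_1G_1G_2J_2z}{s_1s_2}=\tau+\mathcal O(\rho g\delta;g\sqrt\delta)\quad(k\le n_{12}),\qquad \frac{(z^\top J_1r_1)(z^\top J_2r_2)}{s_1s_2}=f+\nu\,\mathcal O(\rho\delta+\sqrt\delta;1).$$
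The second identity also holds when $\delta=0$, since the conditional mean is then exactly $f$. When $\delta>0$, we have $n\delta\ge1/2$. Hence
$$\tau_k^*=\tau^*+\tau(1+\tau^*)+ng\delta\,\mathcal O(\rho\delta;\sqrt\delta)\qquad(k\le n_{12}), \tag{24}$$
$$f_k^*=f^*+f(1+\chi\tau^*)+n\nu\,\mathcal O(\rho\delta^2+\delta^{3/2};\delta+1/n). \tag{25}$$

**Proof of (7).** Let $u_0=0$ and $u_k=(\tau_k-\bar\tau_k)/(g_k\delta_k)$, and stop also when $|u_k|>D$. Since $\bar\tau_k=\bar\tau+\bar\tau^2+O(g^3)$, (22) gives
$$\tau_k-\bar\tau_k=(1+\tau+\bar\tau)(\tau-\bar\tau)+g\delta\,\mathcal O(\rho\delta;\sqrt\delta).$$
By (5), $0\le\tau+\bar\tau\le2g+D\delta^2$. Also $g_k\delta_k\ge(1+g_k)^2g_{k-1}\delta_{k-1}$ for $2\le k\le n_{12}$. So Lemma A.3 applies with $\gamma_k=D\delta_k^2$. By (4),
$$|u_k|\le C\rho\log n\le C\sqrt t\log^2n\le C\varepsilon D .$$
This is less than $D$, so the extra stopping is not triggered, and (7) follows.

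**Proof of (8).** When $\chi=1$, (7) gives $|\tau-\bar\tau_k|\le C\varepsilon D\delta^2$. Also $|f|\le2\nu$ by (P), and $\rho\le C\varepsilon D$. So (23) becomes
$$f_k-\bar f_k=(1+\chi\bar\tau_k)(f-\bar f)+\nu\,\mathcal O(\varepsilon D\delta^2+\delta^{3/2};\delta).$$
By (5), $u_k=(f_k-\bar f_k)/\nu_k$ satisfies Lemma A.3 with $\gamma_k=0$. By (4),
$$|u_k|\le C\big(\varepsilon+D^{-1/2}+\sqrt{t/D}+t/D\big)\le C\varepsilon .$$

**Proof of (11).** Subtract $k$ times (22) from (24), and use $\tau^2\le Cng\delta^2$. This gives
$$\tau_k^*-k\tau_k=(1+\tau)\big(\tau^*-(k-1)\tau\big)+ng\delta\,\mathcal O(\rho\delta;\sqrt\delta).$$
Since $0\le\tau\le2g$, Lemma A.3 applies to $u_k=(\tau_k^*-k\tau_k)/(ng_k\delta_k)$ with $\gamma_k=0$. As in the proof of (7), $|u_k|\le C\varepsilon D$.

**Proof of (12).** Subtract $k$ times (23) from (25). The increment of $f_k^*-kf_k$ is
$$\chi f(\tau^*-k\tau)+n\nu\,\mathcal O(\rho\delta^2+\delta^{3/2};\delta+1/n).$$
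By (11) and $\tau\le Cn\delta^2$, the first term is $O(n\nu\varepsilon D\delta^2)$. Since $\nu_k$ is nondecreasing, Lemma A.3 applies to $u_k=(f_k^*-kf_k)/(n\nu_k)$ with $\gamma_k=0$. By (4) and $D\le n$, it gives $|u_k|\le C\varepsilon$. ∎
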